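# Sharp Universal Risk Bounds for Deconditional Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Deconditional learning predicts a response $Z$ from an input $X$ using only unpaired samples of $(X,Y)$ and $(Y,Z)$. Its known guarantees rest on smoothness or source conditions. We determine exactly what can be guaranteed when the problem is only assumed to be identified. For any bounded loss on finitely many labels, a continuous bound on the limiting risk can be met on all identified problems if and only if it satisfies an explicit martingale inequality. One algorithm, which hedges across the resolutions of a deconditional mean, meets every such bound. For regression and for classification, the best multiplicative guarantee is exactly twice the Bayes risk. The best additive guarantee is exactly $\operatorname{Var}(Z)/4$ for regression and $1/(4e)$ for binary classification, and it is $\log\log K+O(1)$ for probability forecasts on $K$ labels. The lower bounds hold for infinitely differentiable problems with Gaussian marginals.

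## 1. Introduction

An input and its response are often never recorded together. In the task transformed regression (TTR) problem of Hsu & Ramos (2019), a mediating variable $Y$ is related to the response $Z$ only through the input $X$. One dataset contains pairs $(X,Y)$ and another contains pairs $(Y,Z)$. The regression function $f(x)=\mathbb E[Z\mid X=x]$ then solves $\mathbb E[f(X)\mid Y]=\mathbb E[Z\mid Y]$, and deconditional mean embeddings (DMEs) estimate it by regularized inversion.

With paired data, one learner reaches the Bayes risk $R^*$ on every distribution (Stone, 1977). We ask what replaces this theorem when the data are unpaired and nothing is assumed except that the equation has a unique solution.

Our first contribution is an exact answer for every bounded loss on finitely many labels. Deconditional learning is equivalent to a game in which the learner sees the whole path of a martingale and must act well at an unknown time. A risk guarantee is attainable precisely when the corresponding martingale inequality holds (Theorem 4.1). The lower bound applies to all learners, including DMEs with hyperparameters chosen from the data.

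Our second contribution is to solve these inequalities for the standard losses, and to extend the result to real responses. The best guarantees that one learner can give on all identified problems are as follows.

| Loss | Additive | Multiplicative |
|---|---|---|
| Squared, real $Z$ | $R^*+\operatorname{Var}(Z)/4$ | $2R^*$ |
| Zero-one, two labels | $R^*+1/(4e)$ | $2R^*$ |
| Logarithmic, $K$ labels | $R^*+\log\log K+O(1)$ | none |

In particular, a learner that never sees a pair $(X,Z)$ can match the limiting risk of the nearest neighbor rule on paired data, however ill-posed the inversion is. No guarantee that is exact on noiseless problems improves on this. Proofs are collected in the appendices.

## 2. Task Transformed Learning

We consider two kinds of response. A *real response* satisfies $0<\operatorname{Var}(Z)<\infty$. A *label* takes one of $K\ge2$ values, which we identify with the vertices $\delta_1,\dots,\delta_K$ of the probability simplex $\Delta\subset\mathbb R^K$. We write $\bar\delta$ for the center of $\Delta$ and $|\cdot|$ for the $\ell^1$ norm.

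**Definition 2.1 (Task Transformed Problem Statement).** A *problem* is a law of $(X,Y,Z)$, with $X\in\mathbb R^d$ and $Y\in\mathbb R^{d'}$, under which $Z$ and $Y$ are independent given $X$. Let $f(x)=\mathbb E[Z\mid X=x]$ and $Tu=\mathbb E[u(X)\mid Y=\cdot\,]$. The problem is *identified* if $T$ is injective on $L^2(\mathbb P_X)$.

Thus $Tf=\mathbb E[Z\mid Y=\cdot\,]$. For labels, $f(x)\in\Delta$ is the conditional law of $Z$.

A *learner* receives an iid transformation dataset $\{x_i,y_i\}_{i=1}^n$ from $\mathbb P_{XY}$ and an independent iid task dataset $\{\tilde y_j,\tilde z_j\}_{j=1}^m$ from $\mathbb P_{YZ}$. It returns a prediction rule. Throughout, $m=m_n$ is any fixed sequence tending to infinity. None of the results depend on this sequence.

For labels, an action is described by the vector of its losses on the $K$ outcomes. Randomized actions correspond to convex combinations.

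**Definition 2.2 (Loss and Risk).** A *loss* is a nonempty compact convex set $\mathcal A\subset\mathbb R^K$. Its *entropy* is $H(p)=\min_{a\in\mathcal A}\langle a,p\rangle$. A rule $a:\mathbb R^d\to\mathcal A$ has risk $R(a)=\mathbb E\langle a(X),f(X)\rangle$. The Bayes risk is $R^*=\mathbb EH(f(X))$.

For example, zero-one loss has $\mathcal A=\{\mathbf 1-p:p\in\Delta\}$ and $H(p)=1-\max_zp_z$.

**Definition 2.3 (Attainable Guarantee).** A *guarantee* is a weakly continuous real function $\Psi$ of a probability law on $\Delta$. We write $\Psi(M)$ for its value at the law of $M$. It is *attainable* if one learner $\hat a_n$ satisfies
$$\limsup_{n\to\infty}R(\hat a_n)\le\Psi(f(X))\quad\text{almost surely}$$
on every identified problem.

Every continuous function of the Bayes risk is a guarantee, and so is every average of a continuous function of $f(X)$.

## 3. Constrained Deconditional Means

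We first describe what the data always reveal. Let $\ell$ be a Gaussian kernel on $\mathbb R^{d'}$ with $\ell(y,y)=1$, and let $\|\cdot\|_\ell$ be the norm of its reproducing kernel Hilbert space. Define, coordinatewise for labels,
$$C_{YX}u=\mathbb E[u(X)\ell(Y,\cdot)],\qquad \hat C_{YX}u=\frac1n\sum_{i=1}^nu(x_i)\ell(y_i,\cdot),\qquad \hat\mu=\frac1m\sum_{j=1}^m\tilde z_j\ell(\tilde y_j,\cdot).$$
The embedding $\hat\mu$ estimates $C_{YX}f$.

Fix nested Borel partitions $\mathcal G_0,\mathcal G_1,\dots$ of $\mathbb R^d$ that generate the Borel sets, where $\mathcal G_t$ has at most $2^t$ cells. Let $D=\lfloor\frac12\log_2n\rfloor$. A *step function* is a function that is constant on the cells of $\mathcal G_D$. We write $\mathbb P_n$ for the empirical law of the $x_i$ and for averages under it. Let $\bar z$ be the sample mean of the responses and, in the real case, let $\hat v$ be their sample variance.

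**Definition 3.1 (Constrained Deconditional Mean).** The estimator $\hat u$ minimizes $\|\hat C_{YX}u-\hat\mu\|_\ell$ over step functions $u$ such that

- for labels, $u$ takes values in $\Delta$;
- for real responses, $\mathbb P_n(u-\bar z)^2\le\hat v$ and $|u-\bar z|\le\log n$.

For $t\le D$, its *resolution* $\hat u_t$ equals the $\mathbb P_n$-average of $\hat u$ on each cell of $\mathcal G_t$, and equals $\bar z$ on cells without samples.

**Lemma 3.1.** *On every identified problem, almost surely and for each fixed $t$, the resolution $\hat u_t$ converges to $f_t:=\mathbb E[f\mid\mathcal G_t]$ on every cell of positive probability.*

Since $f_t\to f$, an oracle that raised $t$ slowly enough would recover $f$. The permissible speed depends on the unknown problem. The learner does know that $\hat u_0,\dots,\hat u_D$ is a martingale under $\mathbb P_n$, and that one of its terms is eventually close to $f$. The next section shows that, in the worst case, this is all the usable information.

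## 4. The Martingale Criterion

The following learner chooses a rule that performs well against all resolutions at once.

> **Algorithm 4.1 (Hedged Deconditioning).**
>
> 1. **Input:** the two datasets, a loss $\mathcal A$ and a guarantee $\Psi$.
> 2. Compute $\hat u_0,\dots,\hat u_D$ from Definition 3.1.
> 3. Let $\hat\Psi_t$ be the value of $\Psi$ at the law of $\hat u_t$ under $\mathbb P_n$.
> 4. **Output:** an $\mathcal A$-valued step function $\hat a_n$ minimizing $\max_{t\le D}\{\mathbb P_n\langle a,\hat u_t\rangle-\hat\Psi_t\}$.

Both optimizations are finite dimensional and convex. For the lower bound we need only the following family, where $\gamma$ is the standard normal law.

**Definition 4.1 (Smooth Gaussian Problems).** The family $\mathcal P$ consists of the problems with labels in which $X$ and $Y$ are scalar with law $\gamma$, and

- $(X,Y)$ has density $1+q$ relative to $\gamma\otimes\gamma$, where $q$ is $C^\infty$, vanishes at infinity, and satisfies $\|q\|_\infty<1/2$;
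- $f$ is $C^\infty$, has positive coordinates, and tends to $\bar\delta$ at infinity.

These problems embed in any dimension by using the first coordinate axes.

**Theorem 4.1 (Martingale Criterion).** *For every loss and every guarantee $\Psi$, the following are equivalent.*

**(1)** *The guarantee is attainable.*

**(2)** *Some learner satisfies $\limsup_n\mathbb ER(\hat a_n)\le\Psi(f(X))$ on every identified problem in $\mathcal P$.*

**(3)** *For every $L$, every $\Delta$-valued martingale $M_0,\dots,M_L$ and all deterministic weights $w_t\ge0$ summing to one,*
$$\mathbb E\,H\Big(\sum_{t=0}^Lw_tM_t\Big)\le\sum_{t=0}^Lw_t\,\Psi(M_t).\tag{4.1}$$

*When they hold, Algorithm 4.1 attains $\Psi$.*

Consequently, the least $c$ for which $R^*+c$ is attainable is
$$\sup_{L,M,w}\ \mathbb E\Big[H\Big(\sum_tw_tM_t\Big)-\sum_tw_tH(M_t)\Big].$$

Martingales enter the lower bound for the following reason. Adding a fine, conditionally centered oscillation to $f$ changes $Tf$ only slightly. The same change can be produced by small perturbations of $f$ and $T$ at a much finer scale, which the transformation dataset cannot detect. The learner must then serve both explanations. Repeating this step produces one data distribution under which every term of a prescribed martingale is a possible truth.

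This cost comes from having to learn $T$. When $\mathbb P_{XY}$ is known, Tikhonov regularization of $C_{YX}u=\hat\mu$ recovers every identified $f$ (Engl et al., 1996).

## 5. Related Work

TTR is a two-sample form of nonparametric instrumental variable regression, where injectivity of $T$ is called completeness (Newey & Powell, 2003). Consistency in that literature uses additional compactness, penalty or approximation conditions (Chen & Pouzo, 2012). Singh et al. (2019) and Chau et al. (2021) give rates for two-stage kernel estimators. Meunier et al. (2024) prove minimax $L^2$ rates under source and link conditions, and Baquet & Van Bever (2026) allow misspecification and general links. Bennett et al. (2023) dispense with identification but require a source condition and realizability. Tan & Syrgkanis (2026) adapt to an unknown source exponent. None of these results covers all identified problems. Yamane et al. (2021) study the same sampling scheme in the easier direction, where $Y$ is sufficient for predicting $Z$ and no inversion is needed.

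On the negative side, Canay et al. (2013) show that completeness cannot be tested, and Graham & Rotnitzky (2026) rule out locally uniform inference for functionals of ill-posed problems. Our lower bounds allow the speed of convergence to depend arbitrarily on the problem, and they are matched exactly by an algorithm. To our knowledge, the martingale criterion and the constants derived from it are new.

Several ingredients are classical. Definition 3.1 combines the quasi-solutions of Ivanov (1962) with the kernel moment loss of Zhang et al. (2023), and Lemma 3.1 is the usual weak compactness argument. Category arguments about consistency go back to Le Cam & Schwartz (1960), and lower bounds through mixtures to Le Cam (1973). Andrews (2017) shows that completeness is generic in a related sense. The random threshold used for Lemma 6.4 resembles the minimax regret price of Bergemann & Schlag (2008). The upper bound in Theorem 6.5 uses the normalized maximum of Shtarkov (1987).

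## 6. Applications

### 6.1. The Nearest Neighbor Risk

Suppose that each label $z$ has a unique best action $a^z\in\mathcal A$. The limiting risk of the nearest neighbor rule on paired data (Cover & Hart, 1967) is given by
$$\Psi_{\rm NN}(M)=\mathbb E\sum_zM(z)\langle a^z,M\rangle .$$

**Theorem 6.1.** *The guarantee $\Psi_{\rm NN}$ is attainable. Every attainable guarantee that equals the Bayes risk on laws supported on the vertices satisfies $\Psi\ge\Psi_{\rm NN}$. In particular, for zero-one loss with any $K$, the guarantee $CR^*$ is attainable if and only if $C\ge2$.*

### 6.2. Regression

For a real response, let $\rho=\operatorname{Var}f(X)/\operatorname{Var}Z$ be the explained fraction of the variance. Under squared loss, $R^*=(1-\rho)\operatorname{Var}Z$ and the excess risk is $\|\hat f-f\|^2_{L^2(\mathbb P_X)}$. We can list all attainable bounds in terms of $\rho$.

**Theorem 6.2.** *Let $\psi:[0,1]\to\mathbb R$ be continuous. There is a learner with*
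$$\limsup_n\|\hat f_n-f\|^2_{L^2(\mathbb P_X)}\le\psi(\rho)\operatorname{Var}Z\quad\text{almost surely}$$
*on every identified problem if and only if some nonincreasing $\theta:[0,1]\to[0,1]$ satisfies*
$$\psi(\rho)\ge\int_0^\rho(1-\theta(s))^2ds+\int_\rho^1\theta(s)^2ds\qquad\text{for all }\rho\in[0,1].\tag{6.1}$$

If $\theta$ is read as the survival function of a guess for $\rho$, the right side is the continuous ranked probability score of that guess (Matheson & Winkler, 1976).

The choice $\theta\equiv1$ gives total risk $2R^*$. Any multiplicative guarantee has $\psi(1)=0$, which forces $\theta=1$ almost everywhere, so the factor two is optimal. The choice $\theta\equiv1/2$ gives excess risk $\operatorname{Var}(Z)/4$. This is also optimal, because (6.1) implies $\sqrt{\psi(0)}+\sqrt{\psi(1)}\ge1$.

### 6.3. Binary Classification

For two labels we obtain the whole tradeoff between multiplicative and additive guarantees.

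**Theorem 6.3.** *For binary zero-one loss and $1\le C\le2$, the guarantee $CR^*+c$ is attainable if and only if*
$$c\ge\frac C4e^{1-2/C}-\frac{C-1}2 .$$
*In particular, the smallest attainable excess error is $1/(4e)\approx0.092$.*

For comparison, the nearest neighbor rule has worst-case limiting excess error $1/8$. The theorem rests on a sharp inequality.

**Lemma 6.4.** *Let $1\le C\le2$. Every martingale $M_0,\dots,M_L$ in $[-1,1]$ and all weights as in (4.1) satisfy*
$$C\sum_tw_t\mathbb E|M_t|-\mathbb E\Big|\sum_tw_tM_t\Big|\le\frac C2e^{1-2/C},$$
*and the constant on the right cannot be lowered.*

### 6.4. Probability Forecasts

Under logarithmic loss, a forecast $p\in\Delta$ pays $-\log p_z$ on label $z$. The cost of unpaired data grows very slowly with the number of labels.

**Theorem 6.5.** *Let $c_K$ be the infimum of the $c$ for which $R^*+c$ is attainable under logarithmic loss. Then*
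$$\log\log_2K-\log4\le c_K\le\log(1+\log K).$$
*No guarantee of the form $CR^*$ is attainable.*

## 7. Conclusion

Identification alone supports nontrivial risk guarantees for deconditional learning, and martingale inequalities describe them exactly. The results are asymptotic and give no rates. They also assume that the two datasets share the law of $Y$. Open questions include the additive constant for zero-one loss with three or more labels, and the corresponding theory for partially identified problems.

## A. Supporting Proofs for Section 3

Our estimators minimize continuous objectives over compact finite dimensional sets, and we take measurable selections.

**Proof of Lemma 3.1.** Let
$$\xi_n=\sum_{G\in\mathcal G_D}\Big(\|(\hat C_{YX}-C_{YX})1_G\|_\ell+|\mathbb P_n(G)-\mathbb P_X(G)|\Big).$$
Each of the two terms for a cell $G$ has expectation at most $\sqrt{\mathbb P_X(G)/n}$. By Cauchy–Schwarz, $\mathbb E\xi_n\le2\sqrt{2^D/n}\le2n^{-1/4}$. Changing one pair changes $\xi_n$ by at most $4/n$, so McDiarmid's inequality and Borel–Cantelli give $\xi_n=O(n^{-1/4})$ almost surely. The strong law gives $\hat\mu\to C_{YX}f$ and $\bar z\to\mathbb EZ$, and in the real case $\hat v\to\operatorname{Var}Z$. We work on the event where all of this holds.

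Feasible functions are $O(\log n)$ in supremum norm. Therefore $(\hat C_{YX}-C_{YX})u\to0$ uniformly over feasible $u$. Likewise, their first and second moments under $\mathbb P_n$ and $\mathbb P_X$, over any union of cells, differ by $o(1)$. In particular, $\hat u$ is bounded in $L^2(\mathbb P_X)$.

Fix $t$. For labels, $f_t$ is feasible for large $n$. For real responses, $\bar z+\lambda(f_t-\mathbb EZ)$ is feasible for large $n$ whenever $0<\lambda<1$, because $\operatorname{Var}f_t(X)\le\operatorname{Var}Z$. Comparing $\hat u$ with these functions, and letting $\lambda\to1$, gives
$$\limsup_n\|C_{YX}(\hat u-f)\|_\ell\le\|C_{YX}(f_t-f)\|_\ell .$$
The right side tends to zero as $t\to\infty$, by martingale convergence.

The bounded operator $C_{YX}$ is injective on $L^2(\mathbb P_X)$. Indeed, $C_{YX}u$ is a Gaussian convolution of the finite signed measure $(Tu)\,d\mathbb P_Y$, so it vanishes only if $Tu=0$. Hence every weak limit point of $\hat u$ equals $f$, and $\hat u\to f$ weakly. For $G\in\mathcal G_t$ we obtain $\int_G\hat u\,d\mathbb P_n\to\int_Gf\,d\mathbb P_X$. Dividing by $\mathbb P_n(G)$ finishes the proof. ∎

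## B. Supporting Proofs for Section 4

Let $\bar a=\max_{a\in\mathcal A}\max_z|a_z|$. Since risks are bounded, Fatou's lemma shows that (1) implies (2). We prove the two remaining implications.

**Proof of Theorem 4.1, Part 1: (3) implies (1).** Under $\mathbb P_n$, the resolutions form a $\Delta$-valued martingale. By the minimax theorem, the optimal value in Algorithm 4.1 equals
$$\max_w\min_a\sum_tw_t\big\{\mathbb P_n\langle a,\hat u_t\rangle-\hat\Psi_t\big\}=\max_w\Big\{\mathbb P_nH\Big(\sum_tw_t\hat u_t\Big)-\sum_tw_t\hat\Psi_t\Big\}.$$
By (4.1), this is at most zero. Consequently, for all $t\le D$,
$$R(\hat a_n)\le\hat\Psi_t+\bar a\,\xi_n+\bar a\,\|\hat u_t-f\|_{L^1(\mathbb P_X)}.$$
Fix $t$. Lemma 3.1 and the continuity of $\Psi$ give
$$\limsup_nR(\hat a_n)\le\Psi(f_t(X))+\bar a\,\|f_t-f\|_{L^1(\mathbb P_X)}$$
almost surely. Now let $t\to\infty$. ∎

**The space of problems.** We identify a problem in $\mathcal P$ with its pair $(q,f)$, and write
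$$T_qu(y)=\int(1+q(x,y))u(x)\,\gamma(dx).$$
We call a function *centered* if its $\gamma$-integral is zero, and write $\|u\|_1=\int|u|\,d\gamma$. The marginal constraints say that $q$ is centered in each variable. Thus $\int T_qu\,d\gamma=\int u\,d\gamma$ and $\|T_qu\|_\infty\le\frac32\|u\|_1$.

For a smooth function $u$ of one or two variables, let $|u|_j$ be $\|u\|_\infty$ plus the supremum of its derivatives of orders $1,\dots,j$ on the box $[-j,j]$ or $[-j,j]^2$. If $u$ vanishes near this box, then $|u|_j=\|u\|_\infty$.

Let $\mathcal V$ be the set of smooth pairs $(q,f)$ such that $q$ and $f-\bar\delta$ vanish at infinity, $q$ is centered in each variable, and the coordinates of $f$ sum to one. With the seminorms $|\cdot|_j$, it is a translate of a Fréchet space. The family $\mathcal P$ is open in $\mathcal V$, so it is a Baire space.

**Lemma B.1.** *The identified problems form a dense $G_\delta$ subset of $\mathcal P$.*

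**Proof.** The operator $T_q$ is injective exactly when $T_q^*$ has dense range. For fixed $e\in L^2(\gamma)$ and $\epsilon>0$, the existence of $v$ with $\|T_q^*v-e\|_{L^2(\gamma)}<\epsilon$ is an open condition on $q$. Countably many such conditions express density of the range. This proves the $G_\delta$ property.

For density, fix $q$ and $j$. Choose $b\in C_c^\infty((j,\infty))$ with $\int b\,d\gamma=1$. Multiply $q$ by a smooth cutoff that equals one on a large box, and apply $u\mapsto u-b\int u\,d\gamma$ in each variable. The result $q_1$ is smooth, compactly supported and centered in each variable. It equals $q$ near $[-j,j]^2$ and tends to $q$ uniformly as the large box grows.

Let $(e_i)$ be centered functions in $C_c^\infty$ that are dense in the centered subspace of $L^2(\gamma)$. Let $(v_i)$ be nonzero centered functions in $C_c^\infty$, supported in consecutive disjoint unit intervals to the right of $j$ and of the support of $q_1$. Put
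$$q_2(x,y)=q_1(x,y)+\sum_i\epsilon_ie_i(x)v_i(y).$$
For sufficiently small $\epsilon_i>0$, the sum is smooth, vanishes at infinity and is as small as we wish in $|\cdot|_j$.

Suppose $T_{q_2}u=0$. Then $u$ is centered, and on the support of $v_i$ we have $T_{q_2}u=\epsilon_i\langle e_i,u\rangle v_i$. Thus $u$ is orthogonal to every $e_i$, and $u=0$. ∎

Let $\mathbb D_n(P)$ denote the joint law of the two datasets under the problem $P$. For fixed $n$, it is continuous on $\mathcal P$ in total variation. The next lemma is the central construction. Its conclusion holds for every $n$ with the same set $W$.

**Lemma B.2 (Imitation).** *Let $U\subset\mathcal P$ be open and let $(q,f)\in U$. There are $j$ and $\eta>0$ such that the open set*
$$W=\big\{(q',f')\in\mathcal P:\ |q'-q|_j<\eta,\ \ \|T_{q'}(f'-f)\|_\infty<\eta\big\}$$
*has the following property. For every $P'\in W$ and every $n$, the law $\mathbb D_n(P')$ is a total variation limit of finite mixtures of laws $\mathbb D_n(P)$ with $P\in U$.*

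**Proof.** Choose $j$ and $\beta>0$ so that $U$ contains every element of $\mathcal V$ whose two components are within $3\beta$ of $q$ and $f$ in $|\cdot|_j$. Fix

- a function $b\ge0$ in $C_c^\infty((j,\infty))$ with $\int b\,d\gamma=1$;
- disjoint compact intervals $I_1,\dots,I_K\subset(j,\infty)$ of equal positive $\gamma$-measure;
- a nonzero $\omega\in C_c^\infty((0,1))$ with $\int_0^1\omega=0$ and $|\omega|\le1$.

Set $v=\gamma(I_1)\int_0^1\omega^2$ and $\eta=\min\{\beta,\ \beta/\|b\|_\infty,\ \beta^2v/3\}$.

*The residual.* Fix $P'=(q',f')\in W$, a sample size $n$ and $\epsilon>0$. The vector $\bar r=\int(f'-f)\,d\gamma$ is the mean of $T_{q'}(f'-f)$, so $|\bar r|<\eta$. Put
$$f^\circ=f+b\,\bar r,\qquad r=T_{q'}(f'-f^\circ).$$
The function $r$ is continuous and centered, it vanishes at infinity, and its coordinates sum to zero. Moreover $\|r\|_\infty\le\frac52\eta<\beta^2v$. Choose a centered $\tilde r\in C_c^\infty$, with coordinates summing to zero, such that $\|\tilde r\|_\infty\le\beta^2v$ and $\|\tilde r-r\|_\infty\le\epsilon$.

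*The mixture.* Cut each $I_z$ into $N$ cells of equal $\gamma$-measure. On each cell place a copy of $\omega$, using the increasing map that carries normalized $\gamma$ on that cell to the uniform law on $(0,1)$. Let $\sigma$ assign a sign to every cell, and let $e_z^\sigma$ be the signed sum of the copies in $I_z$. This function integrates to zero on each cell, is bounded by one, and satisfies $\int(e_z^\sigma)^2d\gamma=v$. Define
$$q^\sigma(x,y)=q'(x,y)+\frac1{\beta v}\sum_ze_z^\sigma(x)\,\tilde r_z(y),\qquad f^\sigma=f^\circ+\beta\sum_ze_z^\sigma\,(\delta_z-\bar\delta).$$
The pair $P^\sigma=(q^\sigma,f^\sigma)$ lies in $\mathcal V$. The added terms vanish near the box, and the $e_z^\sigma$ have disjoint supports. Hence $|q^\sigma-q|_j\le2\beta$ and $|f^\sigma-f|_j\le3\beta$, so $P^\sigma\in U$.

*The task dataset.* Since $\sum_z\tilde r_z(\delta_z-\bar\delta)=\tilde r$, expanding gives
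$$T_{q^\sigma}f^\sigma=T_{q'}f^\circ+\tilde r+\beta\sum_z(T_{q'}e_z^\sigma)(\delta_z-\bar\delta)+\frac1{\beta v}\sum_z\tilde r_z\int e_z^\sigma f^\circ\,d\gamma .$$
The functions $q'$ and $f^\circ$ are uniformly continuous, and the cell widths tend to zero as $N\to\infty$. The last two sums therefore tend to zero uniformly in $y$ and $\sigma$. Because $T_{q'}f^\circ+r=T_{q'}f'$, for large $N$ we have $\|T_{q^\sigma}f^\sigma-T_{q'}f'\|_\infty\le2\epsilon$ for all $\sigma$. These two functions are the conditional laws of $Z$ given $Y$. The task datasets under $P^\sigma$ and $P'$ thus differ by at most $m\epsilon$ in total variation.

*The transformation dataset.* Its density under $P^\sigma$ is $\prod_i(1+q^\sigma(x_i,y_i))$. Give the signs independent uniform laws. Each factor involves at most one sign and has mean $1+q'(x_i,y_i)$. If no cell contains two of the $x_i$, the averaged density therefore equals the density under $P'$. Under both laws the $x_i$ are iid from $\gamma$, so the exceptional event has probability at most $n^2/N$.

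The two datasets are independent given $\sigma$. The average of the $\mathbb D_n(P^\sigma)$ is therefore within $m\epsilon+n^2/N$ of $\mathbb D_n(P')$. Let $N\to\infty$ and then $\epsilon\to0$. ∎

**Proof of Theorem 4.1, Part 2: (2) implies (3).** Fix a learner as in (2). For $P\in\mathcal P$, write $f_P$ for its regression function and $\Psi_P=\Psi(f_P(X))$. For measurable $u:\mathbb R\to\Delta$, let
$$J_n(P,u)=\mathbb E_{\mathbb D_n(P)}\int\langle\hat a_n(x),u(x)\rangle\,\gamma(dx).$$
This quantity is affine and total variation continuous in the data law. It is $\bar a$-Lipschitz in $u$ for $\|\cdot\|_1$. The expected risk is $J_n(P,f_P)$, which is continuous on $\mathcal P$.

*Step 1: uniformity on small open sets.* Fix $\epsilon>0$. The sets
$$F_k=\{P\in\mathcal P:\ J_n(P,f_P)\le\Psi_P+\epsilon\ \text{ for all }n\ge k\}$$
are closed, and their union contains every identified problem. By Lemma B.1 and Baire's theorem, every nonempty open set has a nonempty open subset contained in some $F_k$.

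*Step 2: reduction to finite martingales.* It suffices to prove (4.1) when $M$ takes finitely many values, all with coordinates at least some $\kappa>0$. To see this, partition $\Delta$ into finitely many sets of small diameter. Condition $M_t$ on the sets containing $M_0,\dots,M_t$, and then mix slightly with $\bar\delta$. This gives a martingale uniformly close to $M$, and both sides of (4.1) are continuous.

*Step 3: a chain of problems.* Let $\epsilon_t=(1+2/\kappa)^t\epsilon$. We construct measurable functions $\zeta_t:\mathbb R\to\Delta$ and nonempty open sets $U_t\subset\mathcal P$ such that

- **(a)** under $\gamma$, $(\zeta_0,\dots,\zeta_t)$ has the law of $(M_0,\dots,M_t)$;
- **(b)** $U_t$ lies in some $F_{k_t}$, and $\|f_P-\zeta_t\|_1<\epsilon_t$ for all $P\in U_t$;
- **(c)** for $t\ge1$ and all $n,u$, we have $\sup_{P\in U_t}J_n(P,u)\le\sup_{P\in U_{t-1}}J_n(P,u)$.

The functions $f$ allowed in Definition 4.1 are $L^1(\gamma)$-dense among measurable $\Delta$-valued functions, by truncation, mollification and mixing with $\bar\delta$. We may therefore take any $\zeta_0$ with the law of $M_0$ and obtain $U_0$ from Step 1.

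Suppose the construction has reached $t<L$. Pick $(q,f)\in U_t$, and take $W$ and $\eta$ from Lemma B.2. Cut $\mathbb R$ into $N$ intervals of equal $\gamma$-measure, and intersect them with the level sets of $(\zeta_0,\dots,\zeta_t)$. Split each resulting piece in the proportions given by the conditional law of $M_{t+1}$, and assign the corresponding values. This defines a function $\zeta^N$ that extends (a).

By the martingale property, the bounded function $\zeta^N-\zeta_t$ integrates to zero on each of the $N$ intervals. It therefore tends to zero weakly in $L^2(\gamma)$ as $N\to\infty$. Define
$$E=\{x:|f(x)-\zeta_t(x)|\le\kappa\},\qquad u^N=f+(\zeta^N-\zeta_t)1_E .$$
The function $u^N$ is $\Delta$-valued, since it equals $\zeta^N+(f-\zeta_t)$ on $E$ and $f$ elsewhere. It tends weakly to $f$. Markov's inequality gives
$$\|u^N-\zeta^N\|_1\le\|f-\zeta_t\|_1+2\gamma(E^c)<\epsilon_{t+1}.$$

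Since $q$ is continuous and vanishes at infinity, the family $\{1+q(\cdot,y):y\in\mathbb R\}$ is relatively compact in $L^2(\gamma)$. Weak convergence is uniform against such a family, so $\|T_q(u^N-f)\|_\infty<\eta$ for large $N$. Fix such an $N$ and set $\zeta_{t+1}=\zeta^N$.

Approximating $u^N$ in $L^1(\gamma)$ yields $(q,f')\in W$ with $\|f'-\zeta_{t+1}\|_1<\epsilon_{t+1}$. The open set $\{P\in W:\|f_P-\zeta_{t+1}\|_1<\epsilon_{t+1}\}$ is thus nonempty. Step 1 provides a subset $U_{t+1}$ satisfying (b). Property (c) follows from $U_{t+1}\subset W$ and Lemma B.2.

*Step 4: one rule serves every term.* Take $P\in U_L$ and $n\ge\max_tk_t$. By (c) and (b), for every $t$,
$$J_n(P,\zeta_t)\le\sup_{P'\in U_t}J_n(P',\zeta_t)\le\sup_{P'\in U_t}\Psi_{P'}+\epsilon+\bar a\epsilon_t .$$
By (a), (b) and the continuity of $\Psi$, the right side tends to $\Psi(M_t)$ as $\epsilon\to0$. On the other hand, the definition of $H$ and (a) give
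$$\sum_tw_tJ_n(P,\zeta_t)=J_n\Big(P,\sum_tw_t\zeta_t\Big)\ge\mathbb E\,H\Big(\sum_tw_tM_t\Big).$$
Letting $\epsilon\to0$ proves (4.1). ∎

## C. Supporting Proofs for Section 6

Write $\bar M=\sum_tw_tM_t$. With two labels $\pm1$, we identify a point of $\Delta$ with its mean in $[-1,1]$. Let $B$ be a Brownian motion started at zero, and let $\sigma_h$ be the first time that $|B|=h$.

**Proof of Theorem 6.1.** The action $\sum_zM_L(z)a^z$ belongs to $\mathcal A$. The martingale property then gives
$$\mathbb EH(\bar M)\le\sum_tw_t\,\mathbb E\sum_zM_L(z)\langle a^z,M_t\rangle=\sum_tw_t\Psi_{\rm NN}(M_t).$$
By Theorem 4.1, $\Psi_{\rm NN}$ is attainable.

Conversely, let $M_0$ have any law. Draw a label $Z'$ from $M_0$ and put $M_1=\delta_{Z'}$. By assumption, $\Psi(M_1)=\mathbb EH(\delta_{Z'})$. With weights $(w,1-w)$, inequality (4.1) becomes
$$\Psi(M_0)\ge\mathbb E\min_{a\in\mathcal A}\Big\{\langle a,M_0\rangle+\frac{1-w}w\big(a_{Z'}-H(\delta_{Z'})\big)\Big\}.$$
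As $w\downarrow0$, compactness and uniqueness of the best action show that the minimum increases to $\langle a^{Z'},M_0\rangle$. Hence $\Psi(M_0)\ge\Psi_{\rm NN}(M_0)$.

For zero-one loss and a constant $p$,
$$\Psi_{\rm NN}(p)=1-\sum_zp_z^2\le2(1-\max_zp_z).$$
The ratio $\Psi_{\rm NN}(p)/H(p)$ tends to two along $p=(1-\epsilon,\epsilon,0,\dots,0)$. This proves the last claim. ∎

**Proof of Theorem 6.2.** Let $\chi_\rho=1_{[0,\rho)}$. The right side of (6.1) is $\|\theta-\chi_\rho\|^2$ in $L^2[0,1]$. The set $\Theta$ of admissible $\theta$ is convex, and it is compact in this space by Helly's selection theorem.

*Sufficiency.* For large $n$ we have $\hat v>0$. Put $s_t=\mathbb P_n(\hat u_t-\hat u_0)^2/\hat v$. The constraint in Definition 3.1 gives $0=s_0\le\dots\le s_D\le1$. Let $\theta_t$ be the average of $\theta$ on $[s_{t-1},s_t]$, or $\theta(s_t)$ if this interval is a point. Define
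$$\hat f_n=\hat u_0+\sum_{t=1}^D\theta_t(\hat u_t-\hat u_{t-1}).$$
The $\theta_t$ are nonincreasing in $[0,1]$, so $\hat f_n$ is a convex combination of the resolutions. Orthogonality of martingale increments and Jensen's inequality give, for every $t\le D$,
$$\frac{\mathbb P_n(\hat f_n-\hat u_t)^2}{\hat v}=\sum_{i\le t}(1-\theta_i)^2(s_i-s_{i-1})+\sum_{i>t}\theta_i^2(s_i-s_{i-1})\le\|\theta-\chi_{s_t}\|^2\le\psi(s_t).$$
Replacing $\mathbb P_n$ by $\mathbb P_X$ changes the numerator by at most $4\xi_n\log^2n$, which tends to zero. For fixed $t$, Lemma 3.1 gives $\hat u_t\to f_t$ and $s_t\to\rho_t:=\operatorname{Var}f_t(X)/\operatorname{Var}Z$. Therefore
$$\limsup_n\|\hat f_n-f\|_{L^2(\mathbb P_X)}\le\sqrt{\psi(\rho_t)\operatorname{Var}Z}+\|f_t-f\|_{L^2(\mathbb P_X)}.$$
Let $t\to\infty$.

*Necessity.* Restrict to $Z=\pm1$ and clip the predictions to $[-1,1]$, which cannot increase their risk. Squared loss then has entropy $H(p)=1-p^2$. The learner satisfies (2) of Theorem 4.1 with
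$$\Psi(M)=1-\mathbb EM^2+V\,\psi\big(\operatorname{Var}(M)/V\big),\qquad V=1-(\mathbb EM)^2.$$
Setting the last term to zero when $V=0$ makes $\Psi$ continuous.

Given $0\le\rho_0<\dots<\rho_L\le1$, take $M_t=B_{\sigma_{\sqrt{\rho_t}}}$. This martingale has mean zero, and $\mathbb EM_sM_t=\min(\rho_s,\rho_t)=\langle\chi_{\rho_s},\chi_{\rho_t}\rangle$. With $\bar\chi=\sum_tw_t\chi_{\rho_t}\in\Theta$, inequality (4.1) reads
$$\sum_tw_t\|\bar\chi-\chi_{\rho_t}\|^2\le\sum_tw_t\psi(\rho_t).$$
This holds for all $w$. By the minimax theorem, some $\theta\in\Theta$ satisfies (6.1) at $\rho_0,\dots,\rho_L$. Compactness of $\Theta$ then gives one $\theta$ that satisfies it at every $\rho$. ∎

**Proof of Lemma 6.4.** Put $\alpha=e^{1-2/C}\in[1/e,1]$.

*The inequality.* Multiplying $M$ by an independent fair sign changes neither side, so we may assume that it has mean zero. Skorokhod's embedding (Hall & Heyde, 1980, Theorem A.1) provides integrable stopping times $\tau_0\le\dots\le\tau_L$ such that $(B_{\tau_t})_t$ has the law of $(M_t)_t$. The stopped Brownian motion is a martingale closed by $B_{\tau_L}$, so it stays in $[-1,1]$. Hence $\tau_L\le\sigma_1$ almost surely.

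Let $\nu$ have density $C/(2h)$ on $[\alpha,1]$ and an additional atom of mass $C/2$ at $1$. Its total mass is one. Define
$$S=\int\frac{B_{\sigma_h}}h\,\nu(dh),\qquad\text{so that }|S|\le1 .$$
Fix $\tau=\tau_t$, and let $B^*$ be the maximum of $|B|$ on $[0,\tau]$. Optional stopping gives $\mathbb E[B_{\sigma_h}B_\tau]=\mathbb EB^2_{\sigma_h\wedge\tau}$. Therefore
$$\mathbb E[SB_\tau]=\mathbb E\Big[\int_{h\le B^*}h\,\nu(dh)+B_\tau^2\int_{h>B^*}\frac{\nu(dh)}h\Big].$$
With $s=\max(B^*,\alpha)$, the expression in brackets equals
$$C\Big(\frac{s-\alpha}2+\frac{B_\tau^2}{2s}\Big).$$
This formula also holds when $B^*=1$, because then $|B_\tau|=1$. Since $s+B_\tau^2/s\ge2|B_\tau|$, we obtain $\mathbb E[SB_{\tau_t}]\ge C\,\mathbb E|M_t|-C\alpha/2$. Averaging with the weights $w_t$ and using $|S|\le1$ proves the inequality.

*Sharpness.* We construct a martingale indexed by $t\in[0,1]$. Let $t_1=1-\sqrt\alpha/2$, and define
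$$h(t)=\begin{cases}\alpha,&0\le t\le1/2,\\[2pt] \dfrac{\alpha}{4(1-t)^2},&1/2\le t\le t_1,\\[6pt] 1,&t_1\le t\le1.\end{cases}$$
Direct integration shows that
$$\int_0^th(s)\,ds=(1-t)h(t)\qquad\text{for }1/2\le t\le t_1.\tag{C.1}$$
Let $\tau$ have density $2$ on $[1/2,t_1]$ and be infinite with the remaining probability. Set $M_t=h(t)$ for $t<\tau$, and $M_t=-h(\tau)$ for $t\ge\tau$.

For $1/2\le s\le t\le t_1$, identity (C.1) gives
$$\mathbb E[M_t1_{\tau>s}]=2(1-t)h(t)-2\int_s^th=2(1-s)h(s)=\mathbb P(\tau>s)\,h(s).$$
The process does not move after $\tau$ or outside $[1/2,t_1]$, so it is a martingale.

By (C.1), $\int_0^1M_t\,dt$ is zero when $\tau$ is finite, and it is positive otherwise. Thus $\mathbb E|\int_0^1M_t\,dt|=\mathbb EM_0=\alpha$. Also,
$$\mathbb E\int_0^1|M_t|\,dt=\alpha+2\,\mathbb E\big[(1-\tau)h(\tau)1_{\tau<\infty}\big]=\alpha+\frac\alpha2\log\frac1\alpha=\frac\alpha2+\frac\alpha C .$$
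Hence
$$C\,\mathbb E\int_0^1|M_t|\,dt-\mathbb E\Big|\int_0^1M_t\,dt\Big|=\frac{C\alpha}2 .$$
The paths are bounded and piecewise continuous. Sampling on finer and finer uniform grids, with equal weights, approaches this value. ∎

**Proof of Theorem 6.3.** Here $H(p)=(1-|p|)/2$. For $\Psi=CR^*+c$, inequality (4.1) is
$$C\sum_tw_t\mathbb E|M_t|-\mathbb E|\bar M|\le2c+C-1 .$$
The claim follows from Theorem 4.1 and Lemma 6.4. ∎

**Proof of Theorem 6.5.** Let $H$ denote Shannon entropy.

*Reduction to a bounded loss.* Let $\mathcal A_\epsilon$ be the convex hull of the loss vectors of the forecasts $(1-\epsilon)p+\epsilon\bar\delta$ with $p\in\Delta$. This mixing raises the loss by at most $-\log(1-\epsilon)$. Replacing a randomized forecast by its mean does not raise the loss. In particular, the entropy of $\mathcal A_\epsilon$ lies between $H$ and $H-\log(1-\epsilon)$.

Apply Theorem 4.1 to $\mathcal A_\epsilon$ and let $\epsilon\to0$. Every guarantee attainable under logarithmic loss satisfies (4.1), and every guarantee satisfying (4.1) is attainable after adding any positive constant. Therefore
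$$c_K=\sup_{L,M,w}\ \mathbb E\sum_tw_t\,\mathrm{KL}(M_t\,\|\,\bar M).$$

*Upper bound.* Let $M^*(z)=\max_tM_t(z)$ and $S=\sum_zM^*(z)$. The mixture $\bar M$ minimizes $p\mapsto\sum_tw_t\mathrm{KL}(M_t\|p)$. Comparing with $p=M^*/S$ bounds the sum by $\log S$. With $\pi_z=\mathbb EM_0(z)$, Doob's inequality gives
$$\mathbb EM^*(z)\le\int_0^1\min(1,\pi_z/h)\,dh=\pi_z\big(1+\log(1/\pi_z)\big).$$
Hence $\mathbb ES\le1+\log K$, and Jensen's inequality gives $c_K\le\log(1+\log K)$.

*Lower bound.* Let $L=\lfloor\log_2K\rfloor$. Start from a set $S_0$ of $2^L$ labels, and let $S_{t+1}$ be a uniformly random half of $S_t$. The uniform laws $M_t$ on $S_t$ form a martingale.

Draw an independent uniform index $J\in\{0,\dots,L\}$, and then draw $Z$ from $M_J$. With equal weights, the expression for $c_K$ is the mutual information of $J$ and $Z$ given the sets. Let $N$ be the last index with $Z\in S_N$. Then $N-J\ge0$ and $\mathbb P(N-J\ge i)\le2^{-i}$, so $\mathbb E[N-J]\le1$. By the maximum entropy property of the geometric law, $N-J$ has entropy at most $\log4$. Since $Z$ and the sets determine $N$, the mutual information is at least
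$$\log(L+1)-\log4\ge\log\log_2K-\log4 .$$

*No multiplicative guarantee.* Take $M_0=\bar\delta$, let $M_1$ be a uniform vertex, and use weights $(w,1-w)$. As $w\to0$, the left side of (4.1) is of order $w\log(1/w)$. For $\Psi=CR^*$, the right side is $Cw\log K$. The inequality fails for small $w$. ∎
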